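# Speed locking of the decoding wave for spatially coupled LDPC codes with large check degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of variable nodes resolved per belief propagation (BP) iteration is studied for randomly constructed spatially coupled LDPC ensembles on the binary erasure channel. Scaling laws model its mean in the critical phase as a decreasing function of the erasure probability. We show that it need not decrease. Fix the variable degree $l\ge3$ and the coupling. For each rational speed below the top speed of the Poisson limit, and all but finitely many check degrees (depending on that speed), the decoding wave has exactly this speed on an interval of erasure probabilities. If the speed is positive, a worse channel in this interval yields more resolved nodes per iteration. For negative binomial check degrees with shape parameter outside a countable set, such intervals are dense. The case of speed zero shows that, for all but finitely many check degrees, the BP threshold of long chains is strictly below the MAP threshold. The exceptional degrees are not identified.

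**Index Terms:** spatially coupled LDPC codes, decoding wave, mode locking, finite-length performance

## I. Introduction

BP decodes a spatially coupled low-density parity-check (SC-LDPC) code in two waves. They start at the ends of a chain of $L$ positions, each holding $M$ variable nodes (VNs). On the binary erasure channel (BEC) with erasure probability $\epsilon$, the waves appear above the BP threshold $\epsilon_{\rm BP}$ of the uncoupled ensemble. They persist up to a threshold $\epsilon^*$ close to its maximum-a-posteriori (MAP) threshold [2]. Wave solutions and bounds on their speed are given in [3], [4], and a formula for the continuum limit in [5].

Stinner, Barletta and Olmos [1] showed that BP and parallel peeling decoding (PPD) resolve the same VNs in each iteration. They based a scaling law on $L\Delta\epsilon(t)$, the number of VNs resolved in iteration $t$ divided by $M$. During the *critical phase*, in which the waves travel, they approximate its mean by $\gamma(\epsilon^*-\epsilon)$ and its fluctuations by an Ornstein–Uhlenbeck process; see also [6], [7]. The height of the critical phase thus serves as the margin of the decoder against failure. Does a worse channel always lower this height?

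We show that it does not, because the wave speed locks at rational values while the number of unresolved VNs in its path keeps growing. For the random constructions of Section II, with VN degree $l\ge3$ and coupling fixed, we prove the following.

- Let $v_0>0$ be the supremum of the wave speeds in the Poisson limit of the check node (CN) degree $r$. For every rational $s\in[0,v_0)$ and all $r\ge r_0(s)$, the speed equals $s$ on an interval of $\epsilon$. If $s>0$, the height strictly increases there.
- For negative binomial CN degrees with shape outside a countable set, the height increases on a dense family of intervals in the range where the wave moves.
- For all sufficiently large $r$, we have $\epsilon^*<\epsilon_{\rm MAP}$. Moreover, a fixed fraction of the VNs is resolved in bursts whose height does not vanish as $\epsilon\uparrow\epsilon^*$.
- For the $(l,r,L)_u$ ensemble, a locked wave stays within a bounded distance of its deterministic position at all times, except with probability $O(Le^{-c_0M})$.

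Locking of fronts is known for coupled map lattices. It is proved for piecewise affine local maps [8]–[10] and observed numerically for smooth ones [8]. At speed zero it corresponds to the "wiggles" observed in [2], of width about $10^{-7}$ for degrees $(3,6)$. We know of no published proof of locking for an LDPC ensemble.

For analytic systems, the classical tool is continuation into the complex plane, as in Herman's argument for circle maps [11] and Ushiki's for saddle connections [12]. These arguments need an entire map. The equation of a decoding wave does not define one, since solving it for an outermost entry requires roots. We continue in the CN degree instead, down to a real degree at which the wave has the given speed for $\epsilon=1$. A branch point there gives a contradiction.

The proof bounds neither $r_0$ nor the widths of the intervals. In particular, it does not decide the case $(3,6)$, where we expect any plateaus to be far too narrow to affect the numerical results of [1].

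Section II describes the ensembles and Section III the wave speed. Section IV contains the locking theorem, and Section V its consequences for scaling laws. The longer proofs are in the appendices.

## II. SC-LDPC Code Constructions

Sequences are compared entrywise, $\|\cdot\|$ is the supremum norm, $x_+=\max(x,0)$, and $(Su)_n=u_{n+1}$. We fix $l\ge3$, put $d=l-1$, and fix one of the couplings a) and b). VNs occupy positions $1,\dots,L$ and CNs occupy positions $1,\dots,L+w-1$.

*a) The $(l,r,L)_u$ ensemble* [1], [6]. Here $w=l$. Each CN position holds $lM/r$ CNs with $r$ sockets each. A VN at position $i$ sends one edge to each of the positions $i,\dots,i+l-1$. The edges arriving at a position are placed in distinct sockets uniformly at random.

*b) The $(l,r,L,w)$ ensemble* [2]. Here $w\ge2$ is fixed, and each edge of a VN at position $i$ goes to a uniformly chosen position among $i,\dots,i+w-1$.

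*c) Negative binomial CN degrees.* In either coupling, the edge-perspective distribution $\rho(x)=x^{r-1}$ may be replaced by $\rho(x)=(1+m(1-x)/\nu)^{-\nu}$, with mean $m>0$ and real shape $\nu>0$. In the regular case we put $m=r-1$.

### A. Density Evolution

For the couplings a) and b) respectively, let
$$Q_i(y)=\prod_{j=0}^{l-1}y_{i+j},\qquad Q_i(y)=\Big(\frac1w\sum_{j=0}^{w-1}y_{i+j}\Big)^{l},$$
and put $H^L_c=\frac1l\,\partial_{y_c}\sum_{i=1}^LQ_i$. Density evolution (DE) for the erasure probabilities of the CN messages is
$$y_c(t+1)=F^L_c(y(t)):=G\big(H^L_c(y(t))\big),\qquad y_c(0)=1, \tag{1}$$
where $G(h)=1-\rho(1-\epsilon h)$. The sequence $y(t)$ is nonincreasing in $t$. The unresolved fraction at position $i$ is $P_i(t)=\epsilon Q_i(y(t))$, and
$$L\Delta\epsilon(t)=\sum_i\big(P_i(t-1)-P_i(t)\big).$$
We denote by $\epsilon^*$ the limit of the BP thresholds of (1), which are nonincreasing in $L$.

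Summing over all $i\in\mathbb Z$ defines $H_c$ and $F_c$. Here $H_c(y)=H((y_{c+j})_{|j|<w})$, where $H$ is a homogeneous polynomial of degree $d$, symmetric under $j\mapsto-j$, with nonnegative coefficients summing to one. It involves every index $|j|<w$, except $j=0$ in case a). It contains a monomial with positive indices only, whose coefficient we call $h_+$. The numbers $\pi_j=\partial_jH(\mathbf 1)/d$ form a symmetric probability distribution.

All our CN functions belong to the family
$$G(h)=1-(1-\theta\kappa h)_+^{1/\theta},\qquad \theta<1,\quad\kappa>0,\quad\theta\kappa\le1, \tag{2}$$
with $\kappa=m\epsilon$. Regular degrees have $\theta=1/(r-1)$, and negative binomial degrees have $\theta=-1/\nu$. The family is analytic across $\theta=0$, where it gives the Poisson limit $1-e^{-\kappa h}$. Each $G$ is concave and $C^1$ on $[0,\infty)$, with $G'\le\kappa$, and is strictly increasing on $[0,1]$.

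### B. The Uncoupled Recursion

Let $f(y)=G(y^d)$. For $0<y<1$, the sign of $f(y)-y$ is that of $\kappa-K_\theta(y)$, where
$$K_\theta(y)=y^{-d}\int_0^y(1-x)^{\theta-1}\,dx .$$
This is a series in powers of $y$ with positive coefficients, so its second derivative in $\ln y$ is positive. It diverges at $0$, and its slope tends to $+\infty$ at $1$. Hence it has a unique minimum $\kappa_{\rm BP}(\theta)=m\epsilon_{\rm BP}$, at a point $y_{\rm BP}\in(0,1)$. On
$$\mathcal R=\{(\theta,\kappa):\ \theta<1,\ \kappa>\kappa_{\rm BP}(\theta),\ \theta\kappa\le1\},$$
the map $f$ has exactly three fixed points $0<y_u<y^*\le1$, which depend continuously on the parameter. They satisfy $f'(0)=0$, $f'(y_u)>1$ and $\mu:=f'(y^*)<1$. Also $\mu\to1$ as the parameter approaches the curve $\kappa=\kappa_{\rm BP}(\theta)$.

The unresolved fraction ahead of the waves is $P^*=\epsilon(y^*)^l$. It is strictly increasing in $\epsilon$.

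## III. Speed of the Decoding Wave

Let $s=p/q\ge0$ be in lowest terms. For a sequence $u$ on $\mathbb Z$, put
$$H_n[u]=H\big((u_{n+p+qj})_{|j|<w}\big),\qquad(\Phi u)_n=G(H_n[u]).$$
Then $y_c(t)=u_{qc-pt}$ solves $y(t+1)=F(y(t))$ if $\Phi u=u$, and inequalities transfer in the same way.

**Definition 1 (Barriers).** Fix a parameter in $\mathcal R$ and a speed $s$.

- An *upper barrier* is a positive sequence $u$ with limits $u_{-\infty}\in(0,y_u)$ and $u_{+\infty}\in(y^*,\infty)$, such that $\Phi u\le u-\beta$ for some margin $\beta>0$.
- A *lower barrier* is a nonnegative sequence $u$ that vanishes far to the left, has a limit $u_{+\infty}>0$, and satisfies $(\Phi u)_n\ge u_n+\beta$ wherever $u_n>0$, for some $\beta>0$.

The parameter is *locked* at speed $s$ if both kinds exist, and *sliding* if neither exists.

Having a barrier of either kind is an open condition in $\mathcal R$. If $\kappa>\kappa_{\rm BP}/h_+$, then $y_{\rm BP}1_{n\ge0}$ is a lower barrier for every $s$, since $G(h_+y_{\rm BP}^d)>y_{\rm BP}$.

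**Theorem 1 (Wave Speed).** *There is a continuous function $v:\mathcal R\to[0,w-1]$, nonincreasing in $\kappa$ and positive for $\kappa$ near $\kappa_{\rm BP}(\theta)$, with the following properties.*

1. *A rational $s<v$ has an upper barrier and no lower one. A rational $s>v$ has a lower barrier and no upper one.*
2. *If $\tau>0$ and $2v\tau<1$, then $\frac1L\sum_iP_i(\lfloor\tau L\rfloor)\to(1-2v\tau)P^*$ as $L\to\infty$. If $v>0$, then (1) converges to zero for every $L$.*

Results of this type are known for convolution couplings [3], [13]. Appendix A proves the form needed here.

By part 2, the average of $L\Delta\epsilon(t)$ over any range $\tau_1L<t\le\tau_2L$ with $0<\tau_1<\tau_2<1/(2v)$ converges to the *height of the critical phase*
$$\bar\Delta(\epsilon)=2\,v(\epsilon)\,P^*(\epsilon). \tag{3}$$
By part 1, a parameter locked at $s$ has $v=s$. A nonempty open interval of such $\epsilon$ is called a *locking interval*.

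## IV. Locking During the Critical Phase

### A. Sliding Is Exceptional

**Theorem 2 (Isolated Sliding Parameters).** *For each rational $s\ge0$, the sliding parameters have no accumulation point in $\mathcal R^\circ=\mathcal R\cap\{\theta\kappa<1\}$.*

The proof occupies Appendices B and C and has three steps. An accumulation point would lie on an analytic curve of sliding parameters. Comparison arguments force this curve to continue, as $\theta$ increases, up to the boundary $\theta\kappa=1$. Near this boundary, the wave equation has branch points at complex erasure probabilities. Their location depends on the phase of the wave relative to the lattice, whereas the curve does not, and this is impossible.

**Theorem 3 (Plateaus).** *Fix $l\ge3$ and the coupling, and let $v_0=\sup_\kappa v(0,\kappa)>0$.*

1. *For each rational $s\in[0,v_0)$, the regular ensemble has a locking interval of speed $s$ for all but finitely many $r$.*
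2. *For all shapes $\nu$ outside a countable set and every $m>\kappa_{\rm BP}(-1/\nu)$, the negative binomial ensemble has a locking interval for every rational in the interior of the range of $v$ on $(\epsilon_{\rm BP},1]$.*

*Proof.* Fix $\theta$, and suppose that $s$ has an upper barrier at $\kappa_-$ and a lower barrier at $\kappa_+>\kappa_-$. If no point of $[\kappa_-,\kappa_+]$ is sliding, this segment is covered by the two open sets on which barriers exist. They must intersect, which gives a locking interval.

For part 1, choose $\kappa_-$ with $v(0,\kappa_-)>s$, and $\kappa_+>\kappa_{\rm BP}(0)/h_+$. Both barriers persist for small $\theta$. By Theorem 2 and compactness, the segment contains no sliding point when $\theta\ne0$ is small.

For part 2, Theorem 2 shows that only countably many parameters in $\mathcal R^\circ$ are sliding for some rational speed. Discard their values of $\theta$, and take the two barriers from Theorem 1. ∎

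### B. Resolved VNs per Iteration

**Corollary 1 (A Worse Channel Can Raise the Critical Phase).** *The height $\bar\Delta$ is strictly increasing on every locking interval of positive speed. For regular ensembles, the number of positive speeds with such an interval tends to infinity with $r$. For the ensembles in part 2 of Theorem 3, every subinterval of $\{\epsilon:v>0\}$ contains an interval on which $\bar\Delta$ is strictly increasing.*

*Proof.* The first two claims follow from (3) and Theorem 3. On a given subinterval, either $v$ is constant, or its range has a rational interior point. In the second case, the corresponding locking interval lies in the subinterval because $v$ is monotone. ∎

For the latter ensembles with $m>\kappa_{\rm BP}/h_+$, the speed is therefore a devil's staircase: it is continuous, nonconstant, and locally constant on a dense open set.

### C. An Example with Wide Plateaus

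**Proposition 1 (Large Degrees).** *Consider the $(l,2l,L,w)$ ensemble with $w\ge3$ fixed and $\kappa=\alpha\ln l$. Let $k\in\{1,\dots,w-2\}$ and $w/(k+1)<\alpha<w/k$. For large $l$, the parameter is locked at speed $k$, and $\bar\Delta\sim2k\epsilon$.*

*Proof.* Write $F(y)=G(AZ(y))$, where
$$(Az)_c=\frac1w\sum_{j=0}^{w-1}z_{c-j},\qquad Z(y)_i=\Big(\frac1w\sum_{j=0}^{w-1}y_{i+j}\Big)^d.$$
Here $1-G(h)\sim l^{-\alpha h}$. Choose $\delta\in(0,\frac12)$ with $\alpha(k/w+\delta)<1<\alpha(1-\delta)(k+1)/w$.

Let $z=(1-\delta)1_{i\ge0}$ and $u=G(Az)$. For $i\ge0$,
$$Z(u)_{i+k}\ge G\big((1-\delta)(k+1)/w\big)^d\to1 .$$
So the parameter lies in $\mathcal R$, the sequence $u$ is a lower barrier, $y^*>G(1-\delta)$, and $(y^*)^l\to1$.

Now let $z_i=\delta$ for $i<0$ and $z_i=1$ otherwise, and again put $u=G(Az)$. For $i<0$,
$$Z(u)_{i+k}\le\Big(1-\frac{1-G(k/w+\delta)}w\Big)^d\to0,$$
and $Z(u)\le G(1)^d<1$ everywhere. So $u$ is an upper barrier. ∎

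For $k=1$ and large $l$, the height thus almost doubles along a single plateau.

## V. Consequences for Scaling Laws

### A. Decoding Close to the Threshold

Let $\Gamma(y)=\int_0^yG^{-1}$. The energy gap $\Gamma(y^*)-(y^*)^l/l$ is continuous and decreasing in $\epsilon$. Its zero is the Maxwell threshold, which equals $\epsilon_{\rm MAP}$ for regular ensembles with $r>l$ [14], [15].

**Theorem 4 (Bursts and Strict Threshold Gap).** *Fix $l\ge3$ and the coupling. For all but finitely many $r$, we have $\epsilon^*<\epsilon_{\rm MAP}$. Moreover, $\bar\Delta(\epsilon)\to0$ as $\epsilon\uparrow\epsilon^*$, but there is $c_0>0$ such that, for all $\epsilon\in(\epsilon_{\rm BP},\epsilon^*)$ and all $t_0$,*
$$\liminf_{L\to\infty}\ \sum_{t>t_0:\ L\Delta\epsilon(t)\ge c_0}\Delta\epsilon(t)\ \ge\ c_0 . \tag{4}$$

For these ensembles, the approximation $L\Delta\epsilon(t)\approx\gamma(\epsilon^*-\epsilon)$ therefore breaks down sufficiently close to the threshold.

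*Proof.* By Theorem 3, speed $0$ is locked at some $\epsilon_1<1$. Lemma 3 in Appendix A shows that DE fails there for large $L$, so $\epsilon^*\le\epsilon_1$. Theorem 1 gives $\epsilon^*>\epsilon_{\rm BP}$ and $v(\epsilon^*)=0$. Hence $\bar\Delta\to0$.

Let $u$ be an upper barrier at $\epsilon_1$ with margin $2\beta$, and put $V_n=u_{|n|-R}$. For large $R$, the inputs of each $F_c(V)$ are arbitrarily close to those of a shift of $u$ or of its mirror image. So we can fix $R$ such that $V_0<y_{\rm BP}$, and $F(V)\le V-\beta$ for all $\epsilon\le\epsilon_1$. Fix $R'$ with $\inf_{|n|\ge R'}V_n>y^*(\epsilon_1)$.

Let $\epsilon_{\rm BP}<\epsilon<\epsilon^*$. We may assume that $t_0$ is so large that $y(t_0)$ lies below this infimum. Take positions $k$ spaced $2(R'+w)$ apart, at distance more than $(t_0+3)w$ from the ends. Let $t_k$ be the first time at which $y_c(t)\le V_{c-k}$ for all $c$. It is finite because $y(t)\to0$. It exceeds $t_0+2$ because $y_k(t_0+2)=f^{t_0+2}(1)>V_0$. Hence there is a position $c_k$ with $|c_k-k|<R'$ and
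$$y_{c_k}(t_k-1)>V_{c_k-k}\ge y_{c_k}(t_k+1)+\beta. \tag{5}$$

Lowering one coordinate $y_c$ by $x$ lowers $\sum_iQ_i$ by at least $xH^L_c(y)$, since this sum has degree at most $l$ in $y_c$ and nonnegative coefficients. By (1) and (5), $H^L_{c_k}(y(t_k-2))\ge\beta/\kappa$. So in one of the iterations $t_k-1,t_k,t_k+1$, the sum of $P_i$ over the positions adjacent to $c_k$ falls by at least $\beta^2/(3m)$. These sets of positions are disjoint for different $k$, which proves (4).

For the threshold, we use the potential method [4], [15] with $U(y)=\sum_c\Gamma(y_c)-\frac1l\sum_iQ_i(y)$. We have $\Gamma''\ge1/\kappa$ and $\Gamma'(y_c(t+1))=H_c^L(y(t))$, and $H^L$ is monotone. Therefore
$$U(y(t))-U(y(t+1))\ge\frac1{2\kappa}\sum_c\big(y_c(t)-y_c(t+1)\big)^2 .$$
Sum over $t\ge t_0$, use (5), and divide by $L$. Letting $L\to\infty$ and then $t_0\to\infty$ gives
$$\Gamma(y^*)-\frac{(y^*)^l}l\ge\frac{\beta^2}{8m(R'+w)} .$$
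This bound persists as $\epsilon\uparrow\epsilon^*$, so $\epsilon^*<\epsilon_{\rm MAP}$. ∎

### B. Locking at Finite Length

Let $\hat P_i(t)$ be the actual fraction of VNs at position $i$ that are unresolved after $t$ iterations of PPD, or equivalently of BP.

**Theorem 5 (A Locked Wave Does Not Diffuse).** *Consider the regular $(l,r,L)_u$ ensemble with $\epsilon$ in a locking interval of speed $s$. For each $\delta>0$ there are $K,c_0>0$, independent of $L$ and $M$, such that the following holds with probability at least $1-KLe^{-c_0M}$ over code and channel. For all $t\ge K$ and all $i$,*
$$\begin{aligned}\hat P_i(t)&\le\delta&&\text{if }\min(i,L+1-i)\le st-K,\\ |\hat P_i(t)-P^*|&\le\delta&&\text{if }\min(i,L+1-i)\ge st+K.\end{aligned}$$

The proof is in Appendix D. An integrated Ornstein–Uhlenbeck model [7] gives the wave position a spread of order $\sqrt{t/M}$. On a locking interval the true spread stays bounded, even for $L=M^2$ and $t$ of order $L$.

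## VI. Summary and Conclusions

For randomly constructed SC-LDPC ensembles on the BEC, each rational speed below $v_0$ locks once the CN degree is large enough. The number of VNs resolved per iteration is then not monotone in the channel quality, and threshold saturation is not exact at fixed coupling. We proved density of the plateaus only for negative binomial degrees outside a countable set of shapes. Density for a fixed regular ensemble, the widths of the plateaus, and the protograph-based ensembles of [1] remain open.

## Appendix A. Barriers and Fronts

The tools here are standard for monotone recursions. The obstacle iteration is Weinberger's [16], and the alternative between barriers and a continuous family of solutions is familiar from Aubry–Mather theory [17].

A *profile* is a sequence with values in $(0,y^*]$ and limits $0$ and $y^*$ at $-\infty$ and $+\infty$. A *front* is a profile with $\Phi y=y$. A lower barrier satisfies $y_u<u_{+\infty}\le\sup u<y^*$, because $f(x)>x$ at $x=u_{+\infty}$ and at $x=\sup u$.

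Let $\mathcal D$ be the set of offsets $p+qj$ on which $\Phi$ depends. If $s\ge w-1$, all offsets are nonnegative, and $\omega1_{n\ge0}$ is a lower barrier for $y_u<\omega<y^*$. In Lemmas 1 and 2 and in Appendices B and C we therefore assume $s<w-1$. We use three facts.

- **(F1)** For $s<w-1$, the set $\mathcal D$ has elements of both signs and greatest common divisor one. So every integer is a sum of elements of $\mathcal D$.
- **(F2)** There are $\delta_0>0$ and $\lambda<1$, locally uniform in the parameter, such that $G\circ H$ is $\lambda$-Lipschitz on inputs that are all within $\delta_0$ of $0$, or all within $\delta_0$ of $y^*$. A *window* of a profile is a finite interval of sites outside which the inputs satisfy this with $\delta_0/2$.
- **(F3)** If $u\ge0$, $u_{+\infty}>0$ and $\Phi u\le u$, then $u>0$. Indeed, at a last zero of $u$, the monomial with positive indices would make $\Phi u$ positive.

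### A. Fronts at Sliding Parameters

**Lemma 1.** *If a profile $u$ is not a front and $\Phi u\le u$, then an upper barrier exists. If instead $\Phi u\ge u$, then a lower barrier exists.*

*Proof.* Suppose that $(\Phi u)_n<u_n$, and lower $u_n$ slightly. All inequalities persist, the strict ones stay strict, and those at the sites $n-\mathcal D$ become strict. By (F1), finitely many arbitrarily small changes make the inequality strict on a window. For small $\delta>0$, the sequence $u+\delta$ is then an upper barrier, by continuity in the window and by (F2) outside it. In the second case, raise entries instead and use $(u-\delta)_+$. ∎

**Lemma 2.** *At a sliding parameter, each $\omega\in(0,y^*)$ is the entry at $0$ of exactly one front $y^\omega$. The entries $y_n^\omega$ are strictly increasing in $n$ and in $\omega$, and $\omega\mapsto y^\omega$ is continuous in norm. Conversely, if a continuous path of fronts joins a front $y$ to $Sy$, the parameter is sliding.*

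*Proof.* *a) Existence of a front.* Take $y_u<\omega<y^*$, and put $u^0=\omega1_{n\ge0}$ and $u^{k+1}=\max(u^0,\Phi u^k)$. These sequences are nondecreasing in $k$ and in $n$, and are bounded by $y^*$. Their limit satisfies $u=\max(u^0,\Phi u)$ and $u_{+\infty}=y^*$, and $u_{-\infty}$ is a fixed point of $f$.

Suppose that $u_{-\infty}=y^*$. Then $(\Phi u^k)_0>\omega$ for some $k$. This remains true when $\Phi$ is replaced throughout by $(1-\beta)\Phi$ with small $\beta>0$. The modified iterates then satisfy $u^k\le u^{k+1}=(1-\beta)\Phi u^k$. As $u^k$ takes finitely many values and vanishes far to the left, it is a lower barrier. This is excluded.

Suppose that $u_{-\infty}=y_u$, and put $e=u-y_u$. Then $e>0$, since $\Phi u$ would exceed $u$ at a last zero of $e$. As $f'(y_u)>1$, there are $\Lambda>1$ and $n_0$ with
$$e_n\ge\Lambda\sum_j\pi_je_{n+p+qj}\qquad(n\le n_0).$$
In particular, the nonnegative increments of $\ln e$ are bounded. Take logarithms, apply Jensen's inequality, and sum over $n_0-k<n\le n_0$. Since $\pi$ is symmetric,
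$$-k\ln\Lambda\ge p\,(\ln e_{n_0}-\ln e_{n_0-k})-O(1)\ge-O(1),$$
which fails for large $k$.

Hence $u_{-\infty}=0$, and $u$ is a front by (F3) and Lemma 1.

*b) The family of fronts.* The minimum $u$ of two fronts satisfies $\Phi u\le u$, so it is a front by Lemma 1. Two ordered fronts that agree at $n$ agree on $n+\mathcal D$, and thus everywhere. Hence distinct fronts are strictly ordered. In particular, $y<Sy$ for each front $y$.

For $y_0<\omega<y_1$, consider the map that applies $\Phi$ and then resets entry $0$ to $\omega$. Iterated from $y$, it increases to a fixed point between $y$ and $Sy$. This profile solves the front equation except possibly at one site, so it is a front by Lemma 1. Shifts give all other values of $\omega$. Each map $\omega\mapsto y_n^\omega$ is an increasing bijection of $(0,y^*)$, and is therefore continuous. Monotonicity in $n$ gives continuity in norm.

*c) Converse.* Concatenating shifted copies of the path gives a continuous path $y^z$ through all shifts of $y$. If $u$ is an upper barrier, then $\inf_n(u_n-y^z_n)$ takes both signs, so it vanishes for some $z$. But $y^z\le u$ implies $y^z=\Phi y^z\le u-\beta$, a contradiction. For a lower barrier, use $\inf_{n:u_n>0}(y_n^z-u_n)$. ∎

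### B. Confinement of the Wave

Let $\langle c\rangle=\min(c,L+w-c)$. For $\beta>0$, define two recursions started from $\mathbf 1$:
$$\overline y(t+1)=F^L(\overline y(t))+\beta,\qquad\underline y(t+1)=\big(F^L(\underline y(t))-\beta\big)_+ .$$
They enclose the solution of (1).

**Lemma 3.** *For each $\delta>0$ and rational $s$ there are $\beta>0$ and $K$, independent of $L$, such that for all $t\ge K$:*

1. *$\overline y(t)\le y^*+\delta$.*
2. *If $s$ has an upper barrier, then $\overline y_c(t)\le\delta$ for $\langle c\rangle\le st-K$.*
3. *If $s$ has a lower barrier, then $\underline y_c(t)\ge y^*-\delta$ for $\langle c\rangle\ge st+K$.*

*Proof.* If $u$ is an upper barrier, so is $\Phi u+\beta'$ for small $\beta'>0$. For lower barriers the same holds with $(\Phi u-\beta')_+$. Repeating this, we may assume that the limits of the barriers are within $\delta/2$ of $0$ and $y^*$. By halving its margin, we may also make the lower barrier constant far to the right. Take $\beta$ below the margins.

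The iterates of $f+\beta$ bound $\overline y$. So for any $\delta'>0$, a small $\beta$ and a large $t_0$ give $\overline y(t)\le y^*+\delta'$ for $t\ge t_0$. This proves part 1.

For part 2, take $y^*+\delta'<u_{+\infty}$. For a large constant $k$, we have $\overline y_c(t)\le u_{qc-pt+k}$ at $t=t_0$, and by induction at all later times. Symmetry handles the other end.

For part 3, put $W_c(t)=u_{q\langle c\rangle-pt-k}$, with $k$ so large that $W_c(t)=0$ for $\langle c\rangle<w$. Consider the times at which all positions within $2w$ of the center lie in the constant part of $u$. At these times, the inputs of each $F_c(W(t))$ agree with those of a single travelling barrier or its mirror image. Hence $\underline y(t)\ge W(t)$ by induction. For large $K$, part 3 concerns only such times. ∎

### C. Proof of Theorem 1

We first claim the following. If $s>s'$, it is impossible that $s$ has an upper barrier or a front $u$, while $s'=p'/q'$ has a lower barrier or a front $u'$.

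Put $W_c(t)=u_{qc-pt}$ and $W'_c(t)=u'_{q'c-p't}$. It suffices to obtain $W'\le W$ at one time. The order then persists, which contradicts the limits along $c\approx(s+s')t/2$.

If one of the two sequences is a barrier, a shift achieves this order. Suppose that both are fronts. For very negative $t$, at every position either all inputs from $W'$ are near $0$, or all inputs from $W$ are near $y^*$. Compare with $\min(W,W')$ in the first case and with $\max(W,W')$ in the second. By (F2), the quantity $e(t)=\|(W'(t)-W(t))_+\|$ satisfies $e(t+1)\le\lambda e(t)$. Since $e$ is bounded, it vanishes at these times. This proves the claim.

By Lemma 2, every rational speed has a barrier or a front. Let $v$ be the infimum of the speeds with a lower barrier. For $s<v$, apply the claim to $s$ and a rational in $(s,v)$. For $s>v$, apply it to $s$ and a smaller speed with a lower barrier. This gives part 1. Continuity follows from openness. Monotonicity holds because lower barriers persist when $\kappa$ increases. Part 2 follows from Lemma 3, applied to rationals near $v$.

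It remains to prove positivity. At $\kappa=\kappa_{\rm BP}$ we have $G(h)^d\le h$, with equality only at $0$ and at $h^*=y_{\rm BP}^d$. Take a smooth nondecreasing function $\psi$ that equals $h^*/2$ far to the left and $2h^*$ far to the right, with $\psi''<0$ at the only point where $\psi=h^*$. For small fixed $\delta>0$,
$$G\Big(\sum_j\pi_j\,\psi(x+\delta j)\Big)^d<\psi(x)\qquad\text{for all real }x.$$
Near that point this follows from concavity, and elsewhere from continuity. The margin is uniform in $x$. So the inequality survives a small increase of $\kappa$ and a small shift $x\mapsto x+\delta s$ on the left. By the inequality of arithmetic and geometric means, $H(y)\le\sum_j\pi_jy_j^d$. Hence $u_n=\psi(\delta n/q)^{1/d}$ is an upper barrier for a small rational $s>0$. ∎

## Appendix B. Continuation in the Check Degree

Fix $s$, and let $\mathcal S$ be the set of sliding parameters. It is closed in $\mathcal R$.

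### A. Linearization and Comparison

**Lemma 4.** *Let $J$ be the derivative of $\Phi$ at a front of a sliding parameter.*

1. *If $e$ is bounded and real, $e_0=0$ and $e\le Je$, then $e=0$.*
2. *For every bounded sequence $g>0$, the map $(e,\alpha)\mapsto e-Je-\alpha g$ is an isomorphism from $\{e\in\ell^\infty:e_0=0\}\times\mathbb C$ onto the complex space $\ell^\infty$.*

*Proof.* The entries $J_{n,n+k}$ are positive for $k\in\mathcal D$ and zero otherwise. Normalize $y^{\omega'}-y^\omega$ to norm one and let $\omega'\downarrow\omega$. By (F2), the maximum is attained in a fixed window. A pointwise subsequential limit $\varphi\ge0$ is therefore nonzero, and $J\varphi=\varphi$. By (F1), $\varphi>0$.

Let $C$ be the maximum of $e_n/\varphi_n$ over the window, and put $x=e-C\varphi$. Then $x\le Jx$, and $x\le0$ in the window. By (F2), $\|x_+\|\le\lambda\|x_+\|$, so $x\le0$. Since $x$ has a zero, (F1) gives $x=0$. Now $e_0=0$ forces $C=0$, which proves part 1.

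The operator $J$ is the sum of a finite-rank operator and one of norm at most $\lambda$. So the map in part 2 is Fredholm of index zero. For a real element of its kernel we may assume $\alpha\le0$. Part 1 then gives $e=0$, and hence $\alpha=0$. ∎

**Lemma 5.** *Let $(\theta,\kappa)\in\mathcal S$, and let $(\theta_1,\kappa_1)\in\mathcal R$ have a front $y$. Mark the quantities of the second parameter with the index $1$.*

1. *If $\theta=\theta_1$, or if $\theta\kappa=\theta_1\kappa_1\in(0,1)$, the two parameters coincide.*
2. *If both lie in $\mathcal R^\circ$ and $\theta>\theta_1$, then $\mu<\mu_1$.*
3. *$\kappa\ge f_1(\omega)/\omega>1$ for all $\omega\in(y_{u,1},y_1^*)$.*

*Proof.* 1) Otherwise $G<G_1$ on $(0,1]$, or $G>G_1$ on $(0,1]$. The resulting inequality between $\Phi y$ and $y$ has a uniform margin on each right half-line, and (F2) applies far to the left. So $y+\delta$ or $(y-\delta)_+$ is a barrier at $(\theta,\kappa)$.

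2) Put $\tilde G(h)=G((y^*)^dh)/y^*$, and define $\tilde G_1$ likewise. Both fix $0$ and $1$, and $\mu=d\,\tilde G'(1)$. By (2), the function $-\tilde G'/\tilde G''$ is positive and affine with slope $-\theta/(1-\theta)$, which decreases in $\theta$. Hence the derivative of $\psi=\ln(\tilde G'/\tilde G_1')$ has the sign of a strictly decreasing function.

Suppose that $\mu\ge\mu_1$, that is, $\psi(1)\ge0$. Both derivatives have integral one, so $\psi$ is first negative and then positive. Thus $\tilde G<\tilde G_1$ on $(0,1)$. By homogeneity of $H$, the profile $u=(y^*/y_1^*)y$ satisfies $\Phi u\le u$ and is not a front. This contradicts Lemma 1.

3) The sequence $u=\min(y/\omega,y^*)$ is a profile. If $\kappa<f_1(\omega)/\omega$, then with $h=H_n[u]\in(0,1]$, concavity gives
$$G(h)\le\kappa h<\frac{h\,G_1(\omega^d)}\omega\le\frac{G_1(\omega^dh)}\omega\le\frac{y_n}\omega .$$
Also $\Phi u\le y^*$. So $\Phi u\le u$, with strict inequality far to the left. This contradicts Lemma 1. ∎

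We also need the following observation.

- **(F4)** Let $y$ be a front. At a nearby parameter in $\mathcal R$, every real solution of $\Phi x=x$ with $\|x-y\|$ small is a front.

Negative entries of $x$ can occur only far to the left, where all inputs are small. Each negative monomial has a negative factor and $d\ge2$, so $\|(-x)_+\|\le\frac12\|(-x)_+\|$. Thus $x\ge0$. The limits follow from (F2) and positivity from (F3). Finally, $\sup x\le f(\sup x)$ gives $x\le y^*$.

### B. Curves of Sliding Parameters

**Lemma 6.** *If $(\theta_0,\kappa_0)\in\mathcal R^\circ$ is an accumulation point of $\mathcal S$, then $\mathcal S$ contains an analytic graph $\kappa(\theta)$ through it, defined on a neighborhood of $\theta_0$.*

*Proof.* The point is sliding. Take a front $y$ and a compact interval $I\subset(0,y^*)$ with $y_0$ and $y_1$ in its interior. Near the fronts $y^\omega$, the map $\Phi$ is analytic in the sequence and in $(\theta,\kappa)$.

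Apply the implicit function theorem, using Lemma 4 with $g=\partial_\kappa\Phi$. For $\theta$ near $\theta_0$, uniformly in $\omega\in I$, the equations $\Phi x=x$ and $x_0=\omega$ have a unique solution
$$(x,\kappa)=(Y(\omega,\theta),E(\omega,\theta))$$
near $(y^\omega,\kappa_0)$. It is continuous, and analytic in $\theta$. By (F4), $Y(\omega,\theta)$ is a front.

If $(\theta,\kappa)\in\mathcal S$, part 1 of Lemma 5 gives $E(\omega,\theta)=\kappa$ for all $\omega\in I$. Such values of $\theta$ accumulate at $\theta_0$, since each carries only one sliding $\kappa$. By the identity theorem, $E$ does not depend on $\omega$.

By local uniqueness, $SY(y_0,\theta)=Y(\omega',\theta)$ for some $\omega'$ near $y_1$. So a path of fronts joins a front to its shift, and Lemma 2 gives $(\theta,E(\theta))\in\mathcal S$. ∎

For $\theta>0$ we use the coordinates $a=1/\theta>1$ and $\eta=1-\theta\kappa$. For a regular ensemble, these are $a=r-1$ and $\eta=1-\epsilon$. The next lemma is proved in Appendix C.

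**Lemma 7.** *If $(a_0,0)$ is sliding, it is impossible that for every small $\eta>0$ some $(a(\eta),\eta)$ is sliding.*

### C. Proof of Theorem 2

Suppose that $(\theta_0,\kappa_0)\in\mathcal R^\circ$ is an accumulation point of $\mathcal S$. By Lemma 6, $\mathcal S\cap\mathcal R^\circ$ contains a continuous graph starting there. Let $[\theta_0,\bar\theta)$ be its maximal interval.

By part 3 of Lemma 5, $\kappa$ is bounded below on the graph by a constant greater than one. Since $\theta\kappa\le1$, this gives $\bar\theta<1$. There is no lower barrier, so $\kappa\le\kappa_{\rm BP}(\theta)/h_+$. By part 2 of Lemma 5, $\mu$ stays below its initial value, so the graph does not approach the curve $\kappa=\kappa_{\rm BP}(\theta)$.

Hence the graph has limit points as $\theta\uparrow\bar\theta$, and all of them lie in $\mathcal S$. By part 1 of Lemma 5 there is only one. It cannot lie in $\mathcal R^\circ$, since Lemma 6 would then extend the graph. So it has $\eta=0$, and $\eta$ takes all small positive values along the graph. This contradicts Lemma 7. ∎

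## Appendix C. The Branch Point at the Boundary

We prove Lemma 7 by contradiction. Assume that $(a_0,0)$ and all $(a(\eta),\eta)$ are sliding. The front equation reads
$$x_n=1-\chi_n^{\,a},\qquad\chi_n=1-(1-\eta)H_n[x]. \tag{6}$$
For a front $y$ at $(a_0,0)$, put $\xi_n=1-H_n[y]\in(0,1)$. This sequence decreases to zero.

### A. Gaps in the Right Tail

We show that two fronts $y<y'$ at $(a_0,0)$ satisfy
$$\xi_n/\xi'_n\to\infty\qquad(n\to\infty). \tag{7}$$
Put $z=1-y$, $z'=1-y'$ and $\Psi_n(z)=1-H_n[\mathbf 1-z]$, so that $z_n=\Psi_n(z)^{a_0}$. The polynomial $\Psi_n$ has no constant term, and its linear coefficients at the offsets in $\mathcal D$ are positive. Let $E_n=\ln(z_n/z'_n)>0$ and $z^\vartheta=z'e^{\vartheta E}$. Then
$$E_n=a_0\sum_{k\in\mathcal D}c_{n,k}E_{n+k},\qquad c_{n,k}=\int_0^1\frac{z^\vartheta_{n+k}\,\partial_{n+k}\Psi_n(z^\vartheta)}{\Psi_n(z^\vartheta)}\,d\vartheta\ge0,$$
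and $\sum_kc_{n,k}\to1$.

Let $-b'=\min\mathcal D<0$. By monotonicity, $z_n\le(Cz_{n-b'})^{a_0}$. The same holds for $z'$, and therefore for $z^\vartheta$. Since $a_0>1$, it follows that $c_{n,k}\to0$ for $k\ge0$. So for some $a'>1$ and all large $n$,
$$E_n\ge a'\min(E_{n-b'},\dots,E_{n-1}).$$
Thus $E_n\to\infty$, which is (7).

### B. Two Complex Problems

Fix fronts $y<y'<Sy$ and numbers $1<a_1<a_2<a_0$. Let $N$ be large and $\sigma=\xi'_N$. All asymptotic notation refers to $N\to\infty$. By (7),
$$\xi_N/\sigma\to\infty,\quad\xi'_{N-1}/\sigma\to\infty,\quad\xi_{N+1}/\sigma\to0,\quad\xi'_{N+1}/\sigma\to0. \tag{8}$$
Let $\eta=\sigma e^\zeta$ with $|\operatorname{Re}\zeta|<1$ and $|\operatorname{Im}\zeta|<4$, and let $\tau$ be complex with $|\tau|<2\sigma^{a_1}$. We solve two problems for the unknowns $(e,\alpha)$, where $e_0=0$ and $a=a_0+\alpha$.

- **Problem I:** $x=y+e$ satisfies (6) at all sites.
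- **Problem II:** $x=y'+e$ satisfies (6) at all sites $n\ne N$, and $x_N=1-\tau$.

We treat them together, reading $y',\xi'$ for $y,\xi$ in Problem II. Note that
$$\chi_n=\xi_n+\eta H_n[x]-(H_n[x]-H_n[y]).$$
Let $b=\max\mathcal D$, and work on the closed convex set
$$\Omega=\{e_0=0,\ \ \|e\|,|\alpha|\le C_1\sigma,\ \ |e_n|\le c_1\sigma\text{ for }n\ge N-b\}.$$
The constant $c_1$ is so small that $|H_n[x]-H_n[y]|\le|\eta|/4$ for $n\ge N$. The constant $C_1$ is chosen below.

We first define the powers in (6). Call the sites $n\le N$ in Problem I, and $n<N$ in Problem II, *head sites*. At these, (8) gives $\chi_n-\xi_n=O(\sigma)=o(\xi_n)$, and we use the principal logarithm. For $n>N$ we have $|\chi_n/\eta-1|<\frac12$, and we put
$$\ln\chi_n=\ln\sigma+\zeta+\ln(\chi_n/\eta).$$
All these logarithms have bounded imaginary parts. The right sides of the equations for $x_n$ thus define a map $\Theta(e,\alpha)$ into $\ell^\infty$, holomorphic near $\Omega$ and in $(\zeta,\tau)$.

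Let $J$ be the derivative of $\Phi$ at $y$ for the parameter $(a_0,0)$, and let $g_n=-\xi_n^{a_0}\ln\xi_n>0$. The following estimates are uniform on $\Omega$ and in $(\zeta,\tau)$.

1. The derivative of $\Theta$ differs from $(e,\alpha)\mapsto Je+\alpha g$ by $o(1)$ in norm. In rows with $\xi_n\ge\sqrt\sigma$, we have $\chi_n/\xi_n\to1$ and $\alpha\ln\xi_n\to0$. In the other rows both derivatives are $o(1)$, because $a_0>1$.
2. $\|\Theta(0,0)-y\|\le C_2\sigma$, with $C_2$ independent of $C_1$. At head sites this follows by integrating the derivative of $\chi^{a_0}$. At the other sites, $1-\Theta_n$ and $1-y_n$ are both $O(\sigma^{a_1})$.
3. $\Theta_n-y_n=o(\sigma)$ for $n\ge N-b$. At the head sites among these, $\chi_n$ and $a$ change by $O(\sigma)$, while the derivatives of $\chi^a$ are $o(1)$. The other sites are bounded as in estimate 2.

Let $\mathcal L$ be the isomorphism of Lemma 4 for this $J$ and $g$. It does not depend on $N$. Our problem asks for a fixed point of
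$$(e,\alpha)\mapsto(e',\alpha')=\mathcal L^{-1}\big(\Theta(e,\alpha)-y-Je-\alpha g\big).$$
Take $C_1=2C_2\|\mathcal L^{-1}\|$. By estimates 1 and 2, this map is a contraction, and $\|e'\|,|\alpha'|\le C_1\sigma$. Furthermore,
$$e'=\Theta-y+J(e'-e)+(\alpha'-\alpha)g .$$
The rows $n\ge N-b$ of $J$ and $g$ are $o(1)$. With estimate 3, this gives $e'_n=o(\sigma)$ in these rows, so the map preserves $\Omega$.

Each problem therefore has a unique solution in $\Omega$. As a uniform limit of iterates, it is holomorphic in the parameters and real when they are real. Denote the resulting exponents by $A_{\rm I}(\zeta)$ and $A_{\rm II}(\zeta,\tau)$. In Problem II,
$$X:=\chi_N=\sigma\big(1+e^\zeta+o(1)\big). \tag{9}$$

### C. A Curve on Which the Exponents Agree

Fix a large $N$. Let $|\operatorname{Re}z|<\frac12$ and $|\operatorname{Im}z|<\frac72$. By (9) and Rouché's theorem, there is a unique $\zeta=\zeta(z,\tau)$ with $|\zeta-z|<\frac14$ and
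$$X=\sigma(1+e^z).$$
It is holomorphic, real for real arguments, and has $\partial\zeta/\partial z\ne0$. We use $(z,\tau)$ as coordinates and put $B=A_{\rm II}-A_{\rm I}$.

For $|\operatorname{Im}z|<\pi$, the principal logarithm of $X$ is holomorphic. Consider the equation omitted from Problem II,
$$\tau=\exp\big(A_{\rm II}(z,\tau)\ln X\big). \tag{10}$$
Its right side has modulus at most $2|X|^{a_2}<\sigma^{a_1}$. By Rouché's theorem, (10) has a unique solution $\tau(z)$ with $|\tau(z)|<\sigma^{a_1}$. This solution is holomorphic, nonzero, real for real $z$, and tends to $0$ as $z\to\mathrm i\pi$.

For real $z$ and $\tau=\tau(z)$, both problems give real solutions of (6) with the same $\eta>0$. They are fronts by (F4). Part 1 of Lemma 5 gives
$$A_{\rm I}=A_{\rm II}=a(\eta). \tag{11}$$
By the identity theorem, $B(z,\tau(z))=0$ throughout $|\operatorname{Im}z|<\pi$.

However, $B$ is not identically zero. Otherwise $A_{\rm II}$ would not depend on $\tau$ at fixed $\zeta$. Differentiate Problem II in $\tau$ at fixed $\zeta$, at a real point of the curve. The bounded real sequence $e=\partial_\tau x$ has $e_0=0$ and $e_N=-1$. It satisfies $e_n=(\tilde Je)_n$ for $n\ne N$, where $\tilde J$ belongs to a front of the sliding parameter $(a(\eta),\eta)$. One of the sequences $\pm e$ then contradicts part 1 of Lemma 4.

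### D. Monodromy

The function $B$ is holomorphic in a full neighborhood of $(\mathrm i\pi,0)$ and does not vanish identically there. By the Weierstrass preparation theorem and Puiseux's theorem, its nearby zeros with $z\ne\mathrm i\pi$ lie on finitely many branches
$$z=\mathrm i\pi+u^k,\qquad\tau=T(u),$$
with $k\ge1$ and $T$ holomorphic at $u=0$. On a half-disc below $\mathrm i\pi$, the curve $\tau(z)$ coincides with one of these branches.

On this branch, $A(u)=A_{\rm II}(\mathrm i\pi+u^k,T(u))$ is holomorphic at $0$. Also $X=\sigma(1-e^{u^k})$, so $\ln X=k\ln u+h(u)$ with $h$ holomorphic at $0$. On a sector, (10) becomes
$$T(u)=\exp\big(A(u)\,(k\ln u+h(u))\big).$$
Continue this identity once around $u=0$. The left side returns to itself, so $e^{2\pi\mathrm ikA(u)}=1$. Hence $A$ is constant, and $A_{\rm II}(z,\tau(z))$ is constant on the whole curve.

By (11), different values of $\eta$ then have the same $a(\eta)$. These are distinct sliding parameters with the same $\theta$, which contradicts part 1 of Lemma 5. ∎

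## Appendix D. PPD at Finite Length

We prove Theorem 5. The use of independent labels to expose the graph adapts the device of Janson and Luczak for the $k$-core [18].

*a) Exposing the graph.* Fill the unused sockets with known dummy edges, so that each CN position has $lM$ VN half-edges and $lM$ sockets. Give all of them independent uniform labels in $(0,1)$, and set $X_c=Y_c=1$. Edges are exposed by two operations.

- **A:** Join a given free half-edge at $c$ to the free socket with the largest label, and set $X_c$ to this label.
- **B:** Join a given free socket at $c$ to the free half-edge with the largest label, and set $Y_c$ to this label.

In round $0$, apply A to all known half-edges. In round $t\ge1$, list the sockets that are the only free socket of their CN, and apply B to each. Then apply A to the remaining half-edges of the VNs reached. Lists are processed in a fixed order, and when decoding stops the graph is completed with A. Round $t$ is exactly iteration $t$ of PPD.

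Given the past, the labels of the free sockets and half-edges are independent and uniform below $X_c$ and $Y_c$ respectively. So each partner is uniform, and the graph has the correct distribution. When $k$ pairs are free, an operation multiplies $X_cY_c$ by the maximum of $k$ uniform variables. The successive values of $X_cY_c$ are therefore distributed as the decreasing order statistics of $lM$ uniform variables.

*b) Counting.* Let $X_c(t)$ and $Y_c(t)$ be the values after round $t$, and let $\phi_c(t)$ be the fraction of free sockets. Then $\phi_c(t)=\frac1l\sum_{i\sim c}\hat P_i(t)$, where $i\sim c$ runs over the adjacent VN positions.

An erased VN is unresolved after round $t$ exactly when all its labels lie below the corresponding $Y_c(t)$. After the B operations of round $t+1$, a socket is free exactly when its label and another label of its CN both lie below $X_c(t)$.

Fix $\delta_1>0$, and put $g(x)=1-(1-x)_+^{r-1}$. The counts just described are monotone in the levels. Apply Hoeffding's inequality on a finite grid to these counts and to the order statistics. With probability at least $1-KLe^{-c_0M}$, the following hold for all $i$, $c$ and $t$:
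$$\begin{aligned}|\hat P_i(t)-\epsilon Q_i(Y(t))|&\le\delta_1,\\ |X_c(t)Y_c(t)-\phi_c(t)|&\le\delta_1,\\ X_c(t)\,\big|Y_c(t+1)-g(X_c(t))\big|&\le2\delta_1.\end{aligned} \tag{12}$$
We work on this event, with $\beta$ from Lemma 3 and with $\delta_1$ small in terms of $\beta$.

*c) Upper bound.* We show by induction that $Y_c(t)\le\overline y_c(t)$ or $\phi_c(t)\le\sqrt{\delta_1}$. For the step to $t+1$, we may assume that $Y_c(t)>\beta$ and $\phi_c(t)>\sqrt{\delta_1}$, since both quantities are nonincreasing.

For each $i\sim c$, the induction hypothesis gives $\hat P_i(t)\le l\sqrt{\delta_1}$, or else $Y\le\overline y$ at all CN positions adjacent to $i$. By (12),
$$X_c(t)\le\epsilon H^L_c(\overline y(t))+\frac{l\sqrt{\delta_1}+2\delta_1}\beta .$$
Also $X_c(t)\ge\sqrt{\delta_1}/2$. Hence $Y_c(t+1)\le g(X_c(t))+4\sqrt{\delta_1}\le\overline y_c(t+1)$.

*d) Lower bound.* We show by induction that $Y_c(t)\ge\min(1,\underline y_c(t)+\beta/2)$ whenever $\underline y_c(t)>0$. Suppose that $\underline y_c(t+1)>0$. As $\underline y$ is nonincreasing in $t$, we have $Y_c(t)\ge\beta/2$. By (12),
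$$X_c(t)\ge\epsilon H^L_c(\underline y(t))-4\delta_1/\beta .$$
Since $F_c^L(\underline y(t))>\beta$, the first term exceeds $\beta/r$. So $X_c(t)\ge\beta/(2r)$, and
$$Y_c(t+1)\ge g(X_c(t))-4r\delta_1/\beta\ge F^L_c(\underline y(t))-\beta/2 .$$

Together, the two bounds give
$$\epsilon Q_i(\underline y(t))-\delta_1\le\hat P_i(t)\le\epsilon Q_i(\overline y(t))+l\sqrt{\delta_1}$$
for all $i$ and $t$. Lemma 3, applied with a smaller $\delta$, completes the proof. ∎

## References

[1] M. Stinner, L. Barletta, and P. M. Olmos, "Finite-length scaling based on belief propagation for spatially coupled LDPC codes," arXiv:1604.05111.

[2] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] S. Kudekar, T. Richardson, and R. Urbanke, "Wave-like solutions of general one-dimensional spatially coupled systems," arXiv:1208.5273.

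[4] V. Aref, L. Schmalen, and S. ten Brink, "On the convergence speed of spatially coupled LDPC ensembles," arXiv:1307.3780.

[5] R. El-Khatib and N. Macris, "The velocity of the propagating wave for spatially coupled systems with applications to LDPC codes," arXiv:1701.04318.

[6] P. M. Olmos and R. Urbanke, "A scaling law to predict the finite-length performance of spatially-coupled LDPC codes," arXiv:1404.5719.

[7] R. Sokolovskii, A. Graell i Amat, and F. Brännström, "Finite-length scaling of SC-LDPC codes with a limited number of decoding iterations," arXiv:2203.08880.

[8] R. Carretero-González, D. K. Arrowsmith, and F. Vivaldi, "Mode-locking in coupled map lattices," *Physica D*, vol. 103, 1997.

[9] R. Coutinho and B. Fernandez, "Fronts and interfaces in bistable extended mappings," *Nonlinearity*, vol. 11, 1998.

[10] M. Holzer, Z. Richey, W. Rush, and S. Schmidgall, "Locked fronts in a discrete time discrete space population model," arXiv:2009.05633.

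[11] M. R. Herman, "Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations," *Publ. Math. IHÉS*, vol. 49, 1979.

[12] S. Ushiki, "Sur les liaisons-cols des systèmes dynamiques analytiques," *C. R. Acad. Sci. Paris*, vol. 291, 1980.

[13] R. Coutinho and B. Fernandez, "Fronts in extended systems of bistable maps coupled via convolutions," *Nonlinearity*, vol. 17, 2004.

[14] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[15] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of threshold saturation for coupled scalar recursions," arXiv:1204.5703.

[16] H. F. Weinberger, "Long-time behavior of a class of biological models," *SIAM J. Math. Anal.*, vol. 13, 1982.

[17] V. Bangert, "Mather sets for twist maps and geodesics on tori," *Dynamics Reported*, vol. 1, 1988.

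[18] S. Janson and M. J. Luczak, "A simple solution to the $k$-core problem," *Random Structures & Algorithms*, vol. 30, 2007.
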